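\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, a4wide, enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$\medskip}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newenvironment{example}{\begin{ex}\rm}{\end{ex}}

\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\scp}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Sup}{Sup}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\tr}{tr}
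\newcommand{\LL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}

\title{Lagrange duality, quasiconvexity and the number of objectives in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lagrange duality fails for scalar quasiconvex problems. We show that in vector optimization this failure has a topological cause, which disappears when the objectives are dependent. We consider feasible problems with continuous data on a compact convex set. The objective map takes values in a $q$-dimensional space and is quasiconvex with respect to a closed pointed convex cone with nonempty interior. If the constraints are convex, or if there is one quasiconvex constraint, then every point strictly between the dual and the primal value is an interior point of the range of the objective map. The dual variables are vectors, each combined with a freely chosen interior direction of the cone. Strong duality holds for these problems whenever there are fewer than $q$ variables, and this bound is sharp for every cone. For several quasiconvex constraints, vectors must be replaced by operators. We determine the exact number of variables up to which strong duality then holds for polyhedral, Lorentz and semidefinite orders. For the componentwise order we also admit integer variables.
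\end{abstract}

\section{Introduction}

Lagrange duality for vector and set-valued problems has been developed by Corley \cite{Corley87}, Luc \cite{Luc89}, Bo\c{t}, Grad and Wanka \cite{BGW09} and many others. When optimal values are understood as infimal and supremal sets (see Nieuwenhuis \cite{Nie80}, Tanino \cite{Tan92} and L\"ohne \cite{Loe11}), strong duality is an equation between two sets. It describes the whole weakly efficient frontier at once.

The dual variables are traditionally positive linear operators. Hern\'andez, L\"ohne, Rodr\'iguez-Mar\'in and Tammer \cite{HLRT} use only the operators $\scp{u^*,\cdot}c$, where $u^*$ is a vector and $c$ is a fixed interior point of the ordering cone. They derive strong duality from stability, and stability from convexity and a Slater condition. In their setting the choice of $c$ does not affect the dual value, and general operators do not improve it. It is natural to ask what remains of these conclusions when convexity is weakened to quasiconvexity.

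The scalar case suggests that nothing remains. For
\[
\mbox{(p)}\quad \inf\cb{f(x)\mid x\in X,\ g(x)\le 0}
\qquad\mbox{and}\qquad
\mbox{(d)}\quad \sup_{\lambda\ge0}\,\inf_{x\in X}\,\bigl(f(x)+\lambda g(x)\bigr),
\]
a gap can occur when $X$ is a compact interval, $f$ is monotone and $g$ is linear. Duality theories beyond convexity therefore usually change the dual problem. For quasiconvex problems one has surrogate duality (Luenberger \cite{Lue68}; Mart\'inez-Legaz and Singer \cite{MS87} in the vector case). For nonconvex set-valued problems, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM26} take convex processes as multipliers. For scalar convex problems with integer variables, Baes, Oertel and Weismantel \cite{BOW16} and Basu et al.\ \cite{BCCWW17} use certificates whose size is bounded by a Helly number. Linear multipliers are retained for multiobjective integer linear programs by Dunbar, Sinha and Schaefer \cite{DSS24} and by Brun et al.\ \cite{BPSS25}. They obtain bounds and, under additional conditions, exactness at supported solutions.

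In this paper we keep the linear Lagrangian and show that the scalar case is misleading. Let the problem be feasible, with continuous data on a compact convex set $X$. Let the objective map $F$ be quasiconvex with respect to a closed pointed convex cone with nonempty interior in a $q$-dimensional space. Assume that the constraints are convex, or that there is a single quasiconvex constraint. We use the dual variables of \cite{HLRT}, but let $c$ vary. Our main result is that {\em the duality gap is contained in the interior of $F(X)$}. In fact it consists of values which cannot be removed by a small perturbation of $F$. For $q=1$ this is the intermediate value theorem. For larger $q$ it yields strong duality, with no constraint qualification, whenever there are fewer than $q$ variables. Problems in the plane with three or more criteria are an example. The result has a converse: a quasiconvex Lipschitz map $F$ on a convex body admits strong duality for every single quasiconvex constraint if and only if $\rank F'(x)<q$ almost everywhere. For the componentwise order and $L$-Lipschitz objectives we also find the sharp bound $L\diam X/q$ for the gap, in any number of variables.

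A second aim is to find out when operators are really needed. This happens as soon as there are several quasiconvex constraints. For a polyhedral cone, positive operators of rank at most $r$ give strong duality for all such problems in $n$ variables if and only if $n<q$ and $n\le r$. For the Lorentz and semidefinite cones the critical number of variables depends on the number of constraints, and we compute it exactly.

For the componentwise order, the case $n<q$ can be traced to two known ideas. One is the aggregation of constraints in \cite{Lue68}. The other is the use of Helly's theorem to discard criteria, see Ehrgott and Nickel \cite{EN02} and Popovici \cite{Pop08}. We observe that a discarded criterion can carry an arbitrarily large multiplier. For other cones this argument breaks down, because the functionals selected by Helly's theorem need not lie in a common proper face of the dual cone. We replace it by a fixed point argument.

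Section \ref{sec_pre} fixes the setting and gives a scalar description of the duality gap. Section \ref{sec_vec} contains the results with vectors as dual variables. Operators and integer variables are treated in Section \ref{sec_op}.

\section{Preliminaries}\label{sec_pre}

\subsection{Infimal sets and quasiconvex maps}

Throughout, $Y$ is a real linear space of finite dimension $q\ge1$, and $C\subseteq Y$ is a closed pointed convex cone with nonempty interior. We write $y\le y'$ for $y'-y\in C$ and denote the positive dual cone by $C^+$. We fix $e\in\Int C$ and set
\[
B:=\cb{w\in C^+\mid \scp{w,e}=1},\qquad \psi(y):=\max_{w\in B}\scp{w,y}.
\]
The set $B$ is a compact base of $C^+$, and $\psi$ is the scalarizing functional of \cite{GW90}. It is monotone, it satisfies $\psi(y+se)=\psi(y)+s$ for $s\in\R$, and $\psi(y)\le0$ is equivalent to $y\le0$. We equip $Y$ with the norm $\|y\|:=\max\cb{\psi(y),\psi(-y)}$. Its unit ball is $\BB=\cb{y\mid -e\le y\le e}$, and its unit sphere is denoted by $\Sigma$. We also fix $w_0\in B\cap\Int C^+$, so that
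\[
Q:=\cb{t\in C\mid \scp{w_0,t}=1}
\]
is a compact base of $C$.

Let $A\subseteq Y$ be nonempty with $\cl(A+C)\neq Y$. The {\em infimal set} $\Inf A$ consists of those $y\in\cl(A+C)$ for which $y-\Int C$ does not meet $\cl(A+C)$. The {\em supremal set} is $\Sup A:=-\Inf(-A)$. The improper values $\pm\infty$ of \cite{Loe11,HLRT} will not occur.

A map $F$ from a convex set $X$ to $Y$ is {\em $C$-quasiconvex} if $\cb{x\in X\mid F(x)\le y}$ is convex for every $y\in Y$, see \cite{Luc89}. Examples are $C$-convex maps and their quotients by positive affine functions. For $C=\R^q_+$ the definition means that all components are quasiconvex. We need the finite-dimensional case of a theorem of Benoist, Borwein and Popovici.

\begin{proposition}[\cite{BBP03}]\label{pr_bbp}
The map $F$ is $C$-quasiconvex if and only if $\scp{w,F(\cdot)}$ is quasiconvex for every $w$ on an extreme ray of $C^+$.
\end{proposition}

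For other $w\in C^+$ the function $\scp{w,F(\cdot)}$ need not be quasiconvex, and the set $F(X)+C$ need not be convex.

\subsection{Lagrange duality}

Let $X$ be a compact subset of a normed space. Let $U$ be a separated locally convex space and $D\subseteq U$ a closed convex cone. Let $F:X\to Y$ and $G:X\to U$ be continuous. The primal problem is
\begin{equation}\label{p}\tag{P}
\bar p:=\Inf F(S),\qquad S:=\cb{x\in X\mid G(x)\in-D}.
\end{equation}
{\em Compactness of $X$, continuity of $F$ and $G$, and $S\neq\emptyset$ are assumed in all statements below.}

Let $\LL_+$ be the set of continuous linear operators $T:U\to Y$ with $T(D)\subseteq C$. Each nonempty set $\Lambda\subseteq\LL_+$ defines a dual problem
\begin{equation}\tag{D$_\Lambda$}
\bar d(\Lambda):=\Sup\bigcup_{T\in\Lambda}\Phi(T),\qquad \Phi(T):=\Inf\cb{F(x)+TG(x)\mid x\in X}.
\end{equation}
The choice $\Lambda=\LL_+$ gives the usual dual problem with operators. For $c\in\Int C$ let
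\[
\LL_c:=\cb{\scp{u^*,\cdot}c\mid u^*\in D^+},\qquad\mbox{and let}\qquad \V:=\bigcup_{c\in\Int C}\LL_c .
\]
By \cite[Lemma 4.1]{HLRT}, $\bar d(\LL_c)$ is the value of the dual problem with vectors as dual variables and direction $c$.

To compare these values we use the functions
\[
p(y):=\min_{x\in S}\psi(F(x)-y),\quad d_T(y):=\min_{x\in X}\psi(F(x)+TG(x)-y),\quad d_\Lambda(y):=\sup_{T\in\Lambda}d_T(y).
\]
Since $TG(x)\le0$ for $x\in S$, we have weak duality, $d_\Lambda\le p$. Each of the three functions is finite, continuous and decreasing, and its value drops by $s$ when $y$ is replaced by $y+se$. We call
\[
\Gamma(\Lambda):=\cb{y\in Y\mid d_\Lambda(y)<0<p(y)}
\]
the {\em duality gap}. The next lemma justifies this name.

\begin{lemma}\label{lem_scal}
One has $\bar p=\cb{p=0}$, $\Phi(T)=\cb{d_T=0}$, $\bar d(\Lambda)=\cb{d_\Lambda=0}$ and
\[
\Gamma(\Lambda)=(\bar d(\Lambda)+\Int C)\cap(\bar p-\Int C).
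\]
The statements $\bar d(\Lambda)=\bar p$, $d_\Lambda=p$ and $\Gamma(\Lambda)=\emptyset$ are equivalent.
\end{lemma}
\begin{proof}
Let $\theta$ be one of the three functions. It decreases strictly in the directions of $\Int C$, and $y+\theta(y)e$ is its only zero on the line $y+\R e$. Hence $\theta$ is determined by its zero set $N$, and
\[
N-C=\cb{\theta\ge0},\quad N-\Int C=\cb{\theta>0},\quad N+\Int C=\cb{\theta<0}.
\]
Moreover, $\Inf\cb{\theta\le0}=N=\Sup\cb{\theta\ge0}$. As $F(S)+C=\cb{p\le0}$, we get the formula for $\bar p$, and likewise the one for $\Phi(T)$. The set $\bigcup_{T\in\Lambda}\Phi(T)-C$ lies between $\cb{d_\Lambda>0}$ and $\cb{d_\Lambda\ge0}$, so its closure is the latter set. This gives the formulas for $\bar d(\Lambda)$ and $\Gamma(\Lambda)$. Finally, $d_\Lambda(y)<s<p(y)$ is equivalent to $y+se\in\Gamma(\Lambda)$.
\end{proof}

\section{Essential values and duality with vectors as dual variables}\label{sec_vec}

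We need two notions, one for the cone and one for the objective map. Recall that the exposed faces of $C^+$ are the sets $\cb{w\in C^+\mid\scp{w,a}=0}$ with $a\in C$. A face is called proper if it differs from $C^+$. In particular, $\cb{0}$ is a proper face.

\begin{definition}
The {\em depth} of a face $E$ of $C^+$ is the largest $b\ge0$ for which there is a chain $C^+=E_0\supsetneq E_1\supsetneq\dots\supsetneq E_b\supseteq E$ of exposed faces $E_j$ of $C^+$.
\end{definition}

Every proper face lies in a proper exposed face, so it has depth at least one.

\begin{definition}
A point $y\in Y$ is an {\em essential value} of $F$ if there is a Lipschitz map $\sigma:\BB\to X$ such that
\[
F(\sigma(z))-y\notin\R_+z\qquad\mbox{for all }z\in\Sigma.
\]
\end{definition}

Essential values are a special kind of the stable values of dimension theory \cite{HW41}. The next lemma gives three situations in which there are none.

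\begin{lemma}\label{lem_ess}
Let $X$ be convex. Every essential value of $F$ belongs to $\Int F(X)$. The map $F$ has no essential value in each of the following cases:
\begin{enumerate}[(a)]
\item $F(X)$ has empty interior;
\item $X\subseteq\R^n$ with $n<q$ or, more generally, $F=H\circ A$ with continuous maps $A:X\to\R^n$ and $H:A(X)\to Y$, where $n<q$;
\item $X\subseteq\R^n$ has nonempty interior, $F$ is Lipschitz, and $\rank F'(x)<q$ for almost all $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ be essential and let $\sigma$ be as in the definition. By compactness, there is $\varepsilon>0$ such that $\dist(F(\sigma(z))-y,\R_+z)>2\varepsilon$ for all $z\in\Sigma$. We claim that
\begin{equation}\label{eq_ball}
y+\varepsilon\BB\subseteq h(\BB)\quad\mbox{for every continuous }h:\BB\to Y\mbox{ with }\|h-F\circ\sigma\|_\infty\le\varepsilon.
\end{equation}
Indeed, suppose that $h$ omits some $y'\in y+\varepsilon\BB$. By Brouwer's theorem, the map $z\mapsto(h(z)-y')/\|h(z)-y'\|$ has a fixed point $z$. Then $z\in\Sigma$ and $h(z)-y'\in\R_+z$, which contradicts the choice of $\varepsilon$.

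Taking $h=F\circ\sigma$, we obtain the first assertion and case (a).

In case (b), we approximate $H$ uniformly on $A(X)$ by a polynomial map $\tilde H$. As $n<q$, the set $\tilde H(\R^n)$ has measure zero. This contradicts \eqref{eq_ball} for $h=\tilde H\circ A\circ\sigma$.

In case (c), let $N$ be a Borel null set such that $F'$ exists and has rank less than $q$ on $\Int X\setminus N$. For $a\in\Int X$ put $\sigma_a:=(1-s)\sigma+sa$. Here $s\in(0,1)$ is fixed and so small that $\|F\circ\sigma_a-F\circ\sigma\|_\infty\le\varepsilon$ for all $a$. The values of $\sigma_a$ lie in $\Int X$. For each $z$, the set of $a$ with $\sigma_a(z)\in N$ is null. By Fubini's theorem there is an $a$ such that $\sigma_a(z)\notin N$ for almost all $z\in\BB$. By Rademacher's theorem and the chain rule, the Jacobian of the Lipschitz map $h=F\circ\sigma_a$ vanishes almost everywhere. The area formula shows that $h(\BB)$ is null, again contradicting \eqref{eq_ball}.
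\end{proof}

For a face $E$ of $C^+$ and $y\in Y$ we consider the compact set
\[
X_E(y):=\cb{x\in X\mid \scp{w,F(x)-y}\le0\mbox{ for all }w\in E}.
\]
Thus $X_{C^+}(y)=\cb{x\in X\mid F(x)\le y}$ and $X_{\{0\}}(y)=X$. The following lemma constructs all the multipliers in this paper. It involves no convexity.

\begin{lemma}\label{lem_mult}
Let $E$ be a face of $C^+$ of depth at least $b\ge1$. Let $g_1,\dots,g_b:X\to\R$ be continuous, with $\max_jg_j>0$ on $X_E(y)$. Then there are $t_1,\dots,t_b\in C$ such that
\[
\psi\Bigl(F(x)-y+\sum_{j=1}^bg_j(x)t_j\Bigr)>0\qquad\mbox{for all }x\in X.
\]
\end{lemma}
\begin{proof}
Take a chain $E_0\supsetneq\dots\supsetneq E_b\supseteq E$ with $E_0=C^+$, where $E_j$ is exposed by $a_j\in C$. Choose $v_j\in B\cap(E_{j-1}\setminus E_j)$ and scale $a_j$ so that $\scp{v_j,a_j}=1$. Then $\scp{v_j,a_i}=0$ for $i<j$, and every $w\in E$ vanishes on all the $a_j$.

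Let $\delta>0$ satisfy $\max_jg_j\ge\delta$ on $X_E(y)$. Let $\kappa$ be a common bound on $X$ for $\|F(x)-y\|$ and all $\|g_j(x)a_j\|$. Choose $\rho_b,\rho_{b-1},\dots,\rho_1>0$, in this order, such that
\[
\delta\rho_j>\kappa\Bigl(1+\sum_{i>j}\rho_i\Bigr).
\]
Put $t_j:=\rho_ja_j$ and $z(x):=F(x)-y+\sum_jg_j(x)t_j$. If $x\notin X_E(y)$, some $w\in E\cap B$ satisfies $\scp{w,z(x)}=\scp{w,F(x)-y}>0$. If $x\in X_E(y)$, then $g_j(x)\ge\delta$ for some $j$, and
$\scp{v_j,z(x)}\ge-\kappa+\delta\rho_j-\kappa\sum_{i>j}\rho_i>0$.
\end{proof}

We now come to the central step. If Lemma \ref{lem_mult} cannot be applied to any proper face, then $F$ must have an essential value. The selection technique in the proof is that of Browder \cite{Bro68}.

\begin{lemma}\label{lem_top}
Let $X$ be convex, $F$ be $C$-quasiconvex, $M\subseteq X$ be convex and $y\in y_0+\Int C$. Assume that
\begin{equation}\label{eq_top}
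X_{C^+}(y_0)\neq\emptyset,\qquad X_E(y_0)\cap M\neq\emptyset\ \mbox{ for every proper face }E,\qquad y\notin F(M)+C.
\end{equation}
Then $y$ is an essential value of $F$.
\end{lemma}
\begin{proof}
For $z\in\Sigma$ let $B(z):=\cb{w\in B\mid\scp{w,z}=\psi(z)}$, which is a nonempty face of $B$. Put
\[
P(z):=\Bigl\{x\in X\Bigm|\max_{w\in B(z)}\scp{w,F(x)-y}<0\Bigr\}.
\]
The maximum is attained at an extreme point of $B(z)$, and such points are extreme in $B$. By Proposition \ref{pr_bbp}, the maximum is a quasiconvex function of $x$. So $P(z)$ is convex, and so is
\[
V(z):=\begin{cases}
P(z)&\mbox{if }\psi(z)>0,\\
P(z)\cap M&\mbox{if }\psi(z)=0,\\
M&\mbox{if }\psi(z)<0.
\end{cases}
\]
We verify three properties of $V$.

First, $V(z)\neq\emptyset$. Since $\scp{w,y_0-y}<0$ for all $w\in B$, we have $P(z)\supseteq X_{C^+}(y_0)$, which settles the case $\psi(z)>0$. If $\psi(z)=0$, then $B(z)$ generates the face $E=\cb{w\in C^+\mid\scp{w,z}=0}$. This face is proper, because $z\neq0$ and $C^+$ has interior points. Hence $V(z)\supseteq X_E(y_0)\cap M\neq\emptyset$. The face $\cb{0}$ in \eqref{eq_top} shows that $M\neq\emptyset$.

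Second, $x\in V(z)$ implies $F(x)-y\notin\R_+z$. If $\psi(z)\ge0$, any $w\in B(z)$ is nonnegative on $\R_+z$ and negative at $F(x)-y$. If $\psi(z)<0$, then $\R_+z\subseteq-C$, whereas $F(x)-y\notin-C$ for $x\in M$.

Third, for each $x\in X$ the set $V^{-1}(x):=\cb{z\in\Sigma\mid x\in V(z)}$ is open in $\Sigma$. The set $O_x:=\cb{z\in\Sigma\mid x\in P(z)}$ is open, since its complement is the projection of the compact set
\[
\cb{(z,w)\in\Sigma\times B\mid\scp{w,z}=\psi(z),\ \scp{w,F(x)-y}\ge0}.
\]
Now $V^{-1}(x)$ equals $O_x\cup\cb{z\in\Sigma\mid\psi(z)<0}$ if $x\in M$, and $O_x\cap\cb{z\in\Sigma\mid\psi(z)>0}$ if $x\notin M$.

By the first and third properties, finitely many sets $V^{-1}(x_1),\dots,V^{-1}(x_k)$ cover $\Sigma$. Let $\lambda_1,\dots,\lambda_k$ be a Lipschitz partition of unity subordinate to this cover, and put $\sigma(z):=\sum_i\lambda_i(z)x_i$. By convexity, $\sigma(z)\in V(z)$ for $z\in\Sigma$. The formula $\sigma(sz):=s\sigma(z)+(1-s)x_1$, $s\in[0,1]$, extends $\sigma$ to a Lipschitz map from $\BB$ to $X$. The second property shows that $y$ is essential.
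\end{proof}

As in \cite{JON93}, we call $G$ {\em $*$-quasiconvex} if $\scp{u^*,G(\cdot)}$ is quasiconvex for every $u^*\in D^+$. This covers all $D$-convex maps. It also covers a {\em single quasiconvex constraint}, by which we mean that $U=\R$, $D=\R_+$ and $G$ is quasiconvex.

\begin{lemma}\label{lem_red}
Let $X$ be convex, $F$ be $C$-quasiconvex and $G$ be $*$-quasiconvex. If $y_0\le y$ and $d_\V(y_0)<0<p(y)$, then \eqref{eq_top} holds for some convex set $M\subseteq X$.
\end{lemma}
\begin{proof}
As $0\in\V$, we have $d_0(y_0)<0$, and hence $X_{C^+}(y_0)\neq\emptyset$. The set $K:=X_{C^+}(y)$ is therefore nonempty, compact and convex. It contains no feasible point, since $p(y)>0$. By separation and compactness there are $u_1^*,\dots,u_k^*\in D^+$ with $\max_i\scp{u_i^*,G(x)}>0$ on $K$. The function $\scp{u^*,G(x)}$ is continuous on $K\times\conv\cb{u_1^*,\dots,u_k^*}$, quasiconvex in $x$ and linear in $u^*$. By Sion's theorem \cite{Sion58}, the minimum in $x$ and the maximum in $u^*$ can be interchanged. So there is $u^*\in D^+$ such that $g:=\scp{u^*,G(\cdot)}$ is positive on $K$. The set $M:=\cb{x\in X\mid g(x)\le0}$ is convex, and $y\notin F(M)+C$.

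Suppose that $X_E(y_0)\cap M=\emptyset$ for a proper face $E$. Lemma \ref{lem_mult} with $b=1$ gives $t\in C$ such that $\psi(F(x)-y_0+g(x)t)>0$ on $X$. By compactness this remains true with $c:=t+se\in\Int C$ in place of $t$, for small $s>0$. Then $T=\scp{u^*,\cdot}c$ belongs to $\V$ and $d_T(y_0)>0$, a contradiction.
\end{proof}

\begin{theorem}[location of the gap]\label{th_loc}
Let $X$ be convex, $F$ be $C$-quasiconvex and $G$ be $*$-quasiconvex. Then every point of $\Gamma(\V)$ is an essential value of $F$. In particular,
\[
\Gamma(\LL_+)\subseteq\Gamma(\V)\subseteq\Int F(X).
\]
\end{theorem}
\begin{proof}
Let $y\in\Gamma(\V)$. For small $s>0$, the point $y_0:=y-se$ satisfies $d_\V(y_0)<0$. By Lemmas \ref{lem_red} and \ref{lem_top}, $y$ is essential. The inclusions follow from $\V\subseteq\LL_+$ and Lemma \ref{lem_ess}.
\end{proof}

\begin{theorem}[strong duality]\label{th_sd}
Let $X$ be convex, $F$ be $C$-quasiconvex and $G$ be $*$-quasiconvex. In each of the cases (a), (b), (c) of Lemma \ref{lem_ess}, and in particular if $X\subseteq\R^n$ with $n<q$, one has
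\[
\bar d(\V)=\bar d(\LL_+)=\Inf F(S).
\]
\end{theorem}
\begin{proof}
By Theorem \ref{th_loc} and Lemma \ref{lem_ess}, both gaps are empty. Now apply Lemma \ref{lem_scal}.
\end{proof}

For Lipschitz maps the rank condition is also necessary, and this holds for each individual objective map.

\begin{theorem}\label{th_char}
Let $X\subseteq\R^n$ be convex with nonempty interior, and let $F$ be Lipschitz and $C$-quasiconvex. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $\rank F'(x)<q$ for almost all $x\in X$;
\item $\bar d(\V)=\bar p$ for every $*$-quasiconvex constraint map $G$;
\item $\bar d(\LL_+)=\bar p$ for every single quasiconvex constraint $G$ with $\min_XG<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{th_sd} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows from $d_\V\le d_{\LL_+}\le p$.

Suppose that (i) fails. Then $F$ has a surjective derivative at some $x_0\in\Int X$. Let $R$ be a linear right inverse of $F'(x_0)$, and put $y:=F(x_0)$ and $Z:=Q-\frac12e$. Fix $s>0$ so small that, for all $z\in Z\cup\cb{-e}$, the point $x(z):=x_0+sRz$ lies in $X$ and
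\[
\|F(x(z))-y-sz\|\le s/4.
\]
On the compact convex set $P:=x(Z)$ we have $\scp{w_0,F(x)-y}\ge s/4$. Choose $\delta>0$ such that $\scp{w_0,F(x)-y}>0$ for all $x\in X$ with $\dist(x,P)\le\delta$. Choose $\varepsilon>0$ such that $\varepsilon t\le\frac12e$ for all $t\in Q$. The function
\[
G(x):=\min\cb{\dist(x,P)/\delta-1,\ \varepsilon}
\]
is continuous and quasiconvex, and it equals $-1$ on $P$. For this constraint we have $p(y)>0$.

Every $T\in\LL_+$ has the form $Tu=u\rho t$ with $\rho\ge0$ and $t\in Q$. If $\rho\ge s$, then at $x=x(t-\frac12e)$ we get
\[
F(x)+TG(x)-y\le st-\tfrac s4e-\rho t\le-\tfrac s4e.
\]
If $\rho<s$, then at $x=x(-e)$ we get
\[
F(x)+TG(x)-y\le-\tfrac{3s}4e+\varepsilon st\le-\tfrac s4e.
\]
Thus $d_{\LL_+}(y)\le-s/4$, and (iii) fails.
\end{proof}

The bound $n<q$ cannot be improved for any cone, even if the constraint is affine.

\begin{example}\label{ex_sharp}
For $\alpha>1$ let $X\subseteq Y$ be the convex hull of $-\frac12e$ and the points $x_t:=\alpha(2t-e)$, $t\in Q$. Put
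\[
F(x):=\frac{x}{1+\scp{w_0,x}},\qquad G(x):=1-\scp{w_0,x},\qquad D:=\R_+.
\]
The denominator is at least $\frac12$ on $X$, so $F$ is $C$-quasiconvex. The Slater condition holds, since $G(x_t)=1-\alpha$. At feasible points $\scp{w_0,F(x)}\ge\frac12$, hence $p(0)\ge\frac12$. Let $Tu=u\rho t$ with $\rho\ge0$ and $t\in Q$. If $\rho\ge2/(\alpha-1)$, then $F(x_t)+TG(x_t)\le-\frac12e$. Otherwise
\[
F(-\tfrac12e)+TG(-\tfrac12e)\le-e+\tfrac3{\alpha-1}\,t.
\]
For large $\alpha$ the right-hand side is at most $-\frac12e$ for all $t\in Q$. Then $d_{\LL_+}(0)\le-\frac12$, so this problem in $q$ variables has a duality gap.
\end{example}

\begin{remark}
Theorem \ref{th_sd} differs in two ways from the convex theory of \cite{HLRT}. To see this, let $X=[-1,1]$, $C=\R^2_+$, $D=\R_+$, $G(x)=x$ and $f(x)=-x-x^2/4$. The function $f$ is decreasing, hence quasiconvex.

The direction $c$ cannot be fixed in advance. We have $\min_X(f+\lambda G)\le-\frac14$ for every $\lambda$. For $F=fc$ this gives $d_{\LL_c}(0)\le\psi(-c/4)<0=p(0)$.

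The dual supremum need not be attained. For $F=(f,0)$ the point $y=(0,1)$ belongs to $\bar p$. For every $T$, both components of $F(x)+TG(x)-y$ are negative at suitable points $x$ near $0$. Hence $y$ lies in no set $\Phi(T)$. By \cite[Lemma 3.3]{HLRT} the problem is not stable for any $c$, although strong duality holds.
\end{remark}

If there are $q$ or more variables, a weaker effect persists for the componentwise order.

\begin{theorem}\label{th_bound}
Let $C=\R^q_+$ with $q\ge2$, and let $e=(1,\dots,1)$. Let $X$ be convex, let the components $f_1,\dots,f_q$ of $F$ be quasiconvex and $L$-Lipschitz, and let $G$ be $*$-quasiconvex. Then
\[
0\le p(y)-d_\V(y)\le\frac{L\diam X}{q}\qquad\mbox{for all }y\in Y.
\]
In the class of all normed spaces the factor $1/q$ is best possible, even if $\V$ is replaced by $\LL_+$.
\end{theorem}
\begin{proof}
Put $\tau:=L\diam X/q$. If the estimate fails, a translation along $e$ gives a point $y_0$ with $d_\V(y_0)<0<p(y_0+\tau e)$. Let $M$ be as in Lemma \ref{lem_red} for $y=y_0+\tau e$. The facets of $\R^q_+$ yield points $x_1,\dots,x_q\in M$ with $f_j(x_i)\le(y_0)_j$ for $j\neq i$. Let $\bar x\in M$ be their mean, and let $\bar x_j$ be the mean of the $x_i$ with $i\neq j$. Quasiconvexity gives $f_j(\bar x_j)\le(y_0)_j$. Since $\bar x-\bar x_j=(x_j-\bar x_j)/q$, we obtain $F(\bar x)\le y_0+\tau e=y$. This contradicts $y\notin F(M)+C$.

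For the last assertion take $X=[0,1]^q$ with the maximum norm, $F(x)=x$, and
\[
G(x)=\min\Bigl\{\varepsilon,\ \frac{1-\sum_ix_i}{\varepsilon}-1\Bigr\},\qquad0<\varepsilon<1.
\]
Then $L=\diam X=1$ and $p(0)=(1-\varepsilon)/q$. Let $Tu=ut$ with $t\in\R^q_+$. If $t_i\ge1$ for some $i$, the $i$-th unit vector shows that $d_T(0)\le0$. Otherwise $x=0$ shows that $d_T(0)\le\varepsilon$. It remains to let $\varepsilon\to0$.
\end{proof}

\section{Several quasiconvex constraints and operators as dual variables}\label{sec_op}

From now on $U=\R^m$, $D=\R^m_+$ and $G=(g_1,\dots,g_m)$. An operator $T\in\LL_+$ is given by its columns $t_1,\dots,t_m\in C$. We write $\LL_+^r$ for the set of all $T\in\LL_+$ of rank at most $r$, so that $\V\subseteq\LL_+^1$. We call \eqref{p} a {\em quasiconvex problem in $n$ variables} if $X\subseteq\R^n$ is convex, $F$ is $C$-quasiconvex and each $g_j$ is quasiconvex.

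Nonnegative combinations of the $g_j$ need not be quasiconvex, so the constraints can no longer be merged into one. The facial structure of the cone now matters. For $b\ge1$ let $\gamma_b$ be the least dimension of a nonzero face of $C^+$ of depth less than $b$, and set
\[
\nu_m(C):=\min_{1\le b\le m}\,(\gamma_b+b-1).
\]
Only $C^+$ itself has depth zero, so $\nu_1(C)=q$ for every cone.

\begin{theorem}[strong duality]\label{th_op}
Every quasiconvex problem with $m$ constraints in $n<\nu_m(C)$ variables satisfies
\[
\bar d(\LL_+^n)=\bar d(\LL_+)=\Inf F(S).
\]
\end{theorem}
\begin{proof}
Let $p(y)>0$. By Lemma \ref{lem_scal} it suffices to find $T\in\LL_+^n$ with $d_T(y)>0$. Let $E$ be a face of $C^+$ and $J\subseteq\cb{1,\dots,m}$. We call the pair $(E,J)$ inconsistent if no $x\in X_E(y)$ satisfies $g_j(x)\le0$ for all $j\in J$. The pair $(C^+,\cb{1,\dots,m})$ is inconsistent. Choose an inconsistent pair for which $\dim E+|J|$ is minimal. As $S\neq\emptyset$, we have $E\neq\cb{0}$. If $J=\emptyset$, we can take $T=0$. So we may assume that $J=\cb{1,\dots,b}$ with $b\ge1$. We claim that
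\begin{equation}\label{eq_dim}
\dim E+b-1\le n.
\end{equation}

Let $\pi:Y\to(\lin E)^*$ be the natural map, and let $E^+\subseteq(\lin E)^*$ be the dual cone of $E$. The cone $C':=E^+\times\R_+^{b-1}$ is closed and pointed, and it has nonempty interior in a space of dimension $\dim E+b-1$. Its dual cone is $E\times\R_+^{b-1}$. The extreme rays of $E$ are extreme rays of $C^+$. By Proposition \ref{pr_bbp}, the map
\[
H:=(\pi\circ F,g_1,\dots,g_{b-1})
\]
is therefore $C'$-quasiconvex.

We apply Lemma \ref{lem_top} to $H$ and $C'$, with $M:=\cb{x\in X\mid g_b(x)\le0}$ and $y_0:=(\pi y,0)$. The first condition in \eqref{eq_top} holds because $(E,J\setminus\cb{b})$ is consistent. A proper face of $E\times\R_+^{b-1}$ is given by a face $E'$ of $E$ and a set $J'\subseteq J\setminus\cb{b}$ with $\dim E'+|J'|<\dim E+b-1$. By minimality $(E',J'\cup\cb{b})$ is consistent, which is the second condition. Since $(E,J)$ is inconsistent, $y_0$ lies outside the closed set $H(M)+C'$. So does some point of $y_0+\Int C'$, and this is the third condition. Hence $H$ has an essential value, and Lemma \ref{lem_ess}(b) gives \eqref{eq_dim}.

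From \eqref{eq_dim} and $n<\gamma_b+b-1$ we get $\dim E<\gamma_b$. Thus $E$ has depth at least $b$. Lemma \ref{lem_mult} provides columns $t_1,\dots,t_b$, and we set the remaining columns equal to zero. Then $d_T(y)>0$, and $\rank T\le b\le n$ by \eqref{eq_dim}.
\end{proof}

For $C=\R^q_+$, inequality \eqref{eq_dim} is a form of Helly's theorem. For the semidefinite cone it is a quasiconvex counterpart of the rank bound of Pataki \cite{Pat98}. We show next that the resulting threshold is exact for the standard ordering cones.

\begin{theorem}\label{th_exact}
In each of the following cases, $\bar d(\LL_+)=\bar p$ holds for all quasiconvex problems with $m$ constraints in $n$ variables if and only if $n<\nu_m(C)$.
\begin{enumerate}[(i)]
\item $C$ is polyhedral, or $m=1$. Then $\nu_m(C)=q$.
\item $C$ is the Lorentz cone in $\R^q$, $q\ge3$, and $m\ge2$. Then $\nu_m(C)=2$.
\item $C$ is the cone of positive semidefinite real symmetric $k\times k$ matrices. Then
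\[
\nu_m(C)=\mu-1+\binom{k-\mu+2}{2},\qquad\mbox{where }\mu:=\min\cb{m,k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Theorem \ref{th_op}, we have to compute $\nu_m(C)$ and to find a problem with a gap and $\dim X\le\nu_m(C)$. It may have fewer than $m$ constraints, because adding constraints $g_j\equiv-1$ changes neither $p$ nor $d_{\LL_+}$.

(i) A face $E$ of a polyhedral cone $C^+$ has depth $q-\dim E$. Hence $\gamma_b+b-1=\max\cb{q,b}$ and $\nu_m(C)=q$. We know already that $\nu_1(C)=q$ for every cone. In both cases Example \ref{ex_sharp} applies.

(ii) The nonzero proper faces are rays of depth one. Hence $\gamma_b=1$ for $b\ge2$, and $\nu_m(C)=2$. Let $X$ be the triangle $\cb{s\in\R_+^3\mid s_0+s_1+s_2=1}$, and put $g_j(s):=\min\cb{4s_j-1,\frac12}$ for $j=0,1,2$. We take $F:=g_0e$ and the constraints $g_1,g_2$. Then $p(0)=\frac12$.

Given $T=(t_1,t_2)$, put $t_0:=e$ and $R:=t_0+t_1+t_2\in\Int C$. At the $j$-th vertex of $X$ the Lagrangian $F+TG$ equals $\frac32t_j-R$. Some linear automorphism of $C=\cb{(a,v)\in\R\times\R^{q-1}\mid|v|\le a}$ maps $R$ to $(1,0)$. Let $(a_j,v_j)\in C$ be the image of $t_j$. Then $(a_j,v_j)\le2a_j(1,0)$, that is, $t_j\le2a_jR$. Since $a_0+a_1+a_2=1$, some $j$ satisfies $\frac32t_j\le R$. Hence $d_T(0)\le0$.

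(iii) Every face consists of the semidefinite matrices whose range lies in a given subspace. If the subspace has dimension $r$, the face is exposed and has dimension $\binom{r+1}2$ and depth $k-r$. For $b\le k$ we get $\gamma_b+b-1=b-1+\binom{k-b+2}2$, which decreases to the value $k$ at $b=k$. For $b>k$ we get $\gamma_b+b-1=b$. This proves the formula.

Let $e=I$ and $r:=k-\mu+1$. We regard $\R^r$ as a coordinate subspace of $\R^k$, and symmetric $r\times r$ matrices $Z$ as $k\times k$ matrices padded with zeros. The set
\[
X:=\Bigl\{(Z,s)\Bigm|Z\ge0,\ s\in\R_+^\mu,\ \tr Z+\sum_js_j=1\Bigr\}
\]
has dimension $\nu_m(C)$. For $0<\varepsilon<1$ let
\[
F(Z,s):=4rZ-I,\qquad g_j(Z,s):=\min\cb{2\mu s_j-1,\ \varepsilon},\quad j=1,\dots,\mu.
\]
Feasible points satisfy $\tr Z\ge\frac12$. As $\psi$ is the largest eigenvalue, $p(0)\ge1$.

Suppose that for every $\varepsilon$ there is $T=(t_1,\dots,t_\mu)$ with $d_T(0)>0$. Put
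\[
R:=I+\sum_jt_j,\qquad A_0:=R^{-1},\qquad A_j:=R^{-1/2}t_jR^{-1/2}.
\]
The matrices $A_0,\dots,A_\mu$ are positive semidefinite and sum to $I$. For a unit vector $z\in\R^r$, the Lagrangian at $(zz^\top,0)$ is $4rzz^\top-R$. It has a positive eigenvalue, so $z^\top A_0z>1/(4r)$. At the point with $s_j=1$ the Lagrangian is $(1+\varepsilon)t_j-R$. So $A_j$ has an eigenvalue larger than $1/(1+\varepsilon)$.

We let $\varepsilon\to0$ along a sequence for which all the $A_j$ converge, and keep the notation for the limits. For $j=1,\dots,\mu$ there is a unit vector $\xi_j$ with $A_j\xi_j=\xi_j$. Since the matrices are semidefinite and sum to $I$, we have $A_i\xi_j=0$ for all $i\neq j$. Thus $\xi_1,\dots,\xi_\mu$ are linearly independent vectors in $\ker A_0$. As $r+\mu>k$, this kernel contains a unit vector $z\in\R^r$, contradicting $z^\top A_0z\ge1/(4r)$. Hence $d_{\LL_+}(0)\le0$ for some $\varepsilon$.
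\end{proof}

It remains to determine the rank that is needed, and to admit integer variables. Let $\Omega\subseteq\R^n$ be nonempty and closed. We call \eqref{p} a {\em quasiconvex problem over $\Omega$} if $X=K\cap\Omega$, where $K$ is compact and convex, $F$ is continuous and $C$-quasiconvex on $K$, and the $g_j$ are continuous and quasiconvex on $K$. The number $m$ is arbitrary.

The {\em Helly number} $h(\Omega)$ is the least $h$ with the following property: every finite family of convex sets without a common point in $\Omega$ has a subfamily of at most $h$ members without a common point in $\Omega$. It is infinite if there is no such $h$. One has
\[
h(\Z^k\times\R^l)=2^k(l+1),
\]
see Hoffman \cite{Hof79} and Averkov and Weismantel \cite{AW12}. The case $k=0$ is Helly's theorem, and the case $l=0$ is due to Doignon \cite{Doi73}.

\begin{theorem}\label{th_helly}
Let $r\ge1$. Assume either that $C=\R^q_+$, or that $C$ is polyhedral and $\Omega=\R^n$. Then $\bar d(\LL_+^r)=\bar p$ holds for all quasiconvex problems over $\Omega$ if and only if
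\[
h(\Omega)\le\min\cb{q,\ r+1}.
\]
\end{theorem}
\begin{proof}
Suppose that the inequality holds. For polyhedral $C$ and $\Omega=\R^n$ it says that $n<q=\nu_m(C)$ and $n\le r$, so Theorem \ref{th_op} applies. Now let $C=\R^q_+$, $F=(f_1,\dots,f_q)$ and $p(y)>0$. The convex sets $\cb{x\in K\mid f_i(x)\le y_i}$ and $\cb{x\in K\mid g_j(x)\le0}$ have no common point in $\Omega$. The same is true of a subfamily with index sets $I$ and $J$, where $|I|+|J|\le h(\Omega)$. Feasibility implies $I\neq\emptyset$, so $|J|\le r$. The face $\cb{w\in\R^q_+\mid w_i=0\mbox{ for }i\notin I}$ has depth $q-|I|\ge|J|$. Lemma \ref{lem_mult} gives $T\in\LL_+^r$ with $d_T(y)>0$. If $J=\emptyset$, we take $T=0$ instead.

Conversely, let $h(\Omega)>m:=\min\cb{q,r+1}$. Then there is a family of more than $m$ convex sets which has no common point in $\Omega$ and is minimal with this property. Replacing some members by their intersection, we obtain convex sets $A_0,\dots,A_m$ without a common point in $\Omega$, and points $x_j\in\Omega\cap\bigcap_{i\neq j}A_i$. Put
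\[
K:=\conv\cb{x_0,\dots,x_m},\qquad P_j:=\conv\cb{x_i\mid i\neq j}\subseteq A_j.
\]
By compactness there is $\delta>0$ such that $\max_j\dist(x,P_j)>\delta$ on $X=K\cap\Omega$. Let
\[
g_j(x):=\min\cb{\dist(x,P_j)/\delta-1,\ 1},\qquad j=0,\dots,m.
\]
We take $F:=g_0e$ and the constraints $g_1,\dots,g_m$. The point $x_0$ is feasible. Since $\max_jg_j>0$ on $X$, we have $p(0)>0$.

Suppose that $d_T(0)>0$ for some $T=(t_1,\dots,t_m)\in\LL_+^r$, and put $t_0:=e$. We have $g_j(x_j)\le1$ and $g_i(x_j)=-1$ for $i\neq j$. Evaluating the Lagrangian at $x_j$, we find $v_j\in B$ such that
\[
\scp{v_j,t_j}>\sum_{i\neq j}\scp{v_j,t_i},\qquad j=0,\dots,m.
\]
The nonnegative matrix $(\scp{v_j,t_i})$ is strictly diagonally dominant, hence nonsingular. So $t_0,\dots,t_m$ are linearly independent. This gives $m+1\le q$ and $m\le r$, contrary to the definition of $m$. Therefore $d_{\LL_+^r}(0)\le0<p(0)$.
\end{proof}

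In particular, for the componentwise order, positive operators give strong duality for all quasiconvex problems with $k$ integer and $l$ continuous variables exactly when $q\ge2^k(l+1)$. For three objectives in the plane, operators of rank two always give strong duality, whereas vectors do not, even if the direction $c$ is free.

\begin{thebibliography}{99}

\bibitem{AW12} G.~Averkov and R.~Weismantel. Transversal numbers over subsets of linear spaces. {\em Adv. Geom.}, 12:19--28, 2012.

\bibitem{BOW16} M.~Baes, T.~Oertel, and R.~Weismantel. Duality for mixed-integer convex minimization. {\em Math. Program.}, 158:547--564, 2016.

\bibitem{BCCWW17} A.~Basu, M.~Conforti, G.~Cornu\'ejols, R.~Weismantel, and S.~Weltge. Optimality certificates for convex minimization and Helly numbers. {\em Oper. Res. Lett.}, 45:671--674, 2017.

\bibitem{BBP03} J.~Benoist, J.~M. Borwein, and N.~Popovici. A characterization of quasiconvex vector-valued functions. {\em Proc. Amer. Math. Soc.}, 131:1109--1113, 2003.

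\bibitem{BGW09} R.~I. Bo\c{t}, S.-M. Grad, and G.~Wanka. {\em Duality in Vector Optimization}. Springer, 2009.

\bibitem{Bro68} F.~E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. {\em Math. Ann.}, 177:283--301, 1968.

\bibitem{BPSS25} M.~Brun, T.~Perini, S.~Sinha, and A.~J. Schaefer. On the strength of Lagrangian duality in multiobjective integer programming. {\em Math. Program.}, 2025, pages 683--715. doi:10.1007/s10107-024-02121-z.

\bibitem{Corley87} H.~W. Corley. Existence and Lagrangian duality for maximizations of set-valued functions. {\em J. Optim. Theory Appl.}, 54:489--501, 1987.

\bibitem{Doi73} J.-P. Doignon. Convexity in cristallographical lattices. {\em J. Geom.}, 3:71--85, 1973.

\bibitem{DSS24} A.~Dunbar, S.~Sinha, and A.~J. Schaefer. Relaxations and duality for multiobjective integer programming. {\em Math. Program.}, 207:577--616, 2024.

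\bibitem{EN02} M.~Ehrgott and S.~Nickel. On the number of criteria needed to decide Pareto optimality. {\em Math. Methods Oper. Res.}, 55:329--345, 2002.

\bibitem{GM26} F.~Garc\'ia-Casta\~no and M.~\'A. Melguizo-Padial. Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186, 2026.

\bibitem{GW90} C.~Gerth and P.~Weidner. Nonconvex separation theorems and some applications in vector optimization. {\em J. Optim. Theory Appl.}, 67:297--320, 1990.

\bibitem{HLRT} E.~Hern\'andez, A.~L\"ohne, L.~Rodr\'iguez-Mar\'in, and C.~Tammer. Lagrange duality, stability and subdifferentials in vector optimization. arXiv:1211.0419, 2012.

\bibitem{Hof79} A.~J. Hoffman. Binding constraints and Helly numbers. {\em Ann. New York Acad. Sci.}, 319:284--288, 1979.

\bibitem{HW41} W.~Hurewicz and H.~Wallman. {\em Dimension Theory}. Princeton University Press, 1941.

\bibitem{JON93} V.~Jeyakumar, W.~Oettli, and M.~Natividad. A solvability theorem for a class of quasiconvex mappings with applications to optimization. {\em J. Math. Anal. Appl.}, 179:537--546, 1993.

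\bibitem{Loe11} A.~L\"ohne. {\em Vector Optimization with Infimum and Supremum}. Springer, 2011.

\bibitem{Luc89} D.~T. Luc. {\em Theory of Vector Optimization}. Springer, 1989.

\bibitem{Lue68} D.~G. Luenberger. Quasi-convex programming. {\em SIAM J. Appl. Math.}, 16:1090--1095, 1968.

\bibitem{MS87} J.-E. Mart\'inez-Legaz and I.~Singer. Surrogate duality for vector optimization. {\em Numer. Funct. Anal. Optim.}, 9:547--568, 1987.

\bibitem{Nie80} J.~W. Nieuwenhuis. Supremal points and generalized duality. {\em Math. Operationsforsch. Statist. Ser. Optim.}, 11:41--59, 1980.

\bibitem{Pat98} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. {\em Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{Pop08} N.~Popovici. Involving the Helly number in Pareto reducibility. {\em Oper. Res. Lett.}, 36:173--176, 2008.

\bibitem{Sion58} M.~Sion. On general minimax theorems. {\em Pacific J. Math.}, 8:171--176, 1958.

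\bibitem{Tan92} T.~Tanino. Conjugate duality in vector optimization. {\em J. Math. Anal. Appl.}, 167:84--97, 1992.

\end{thebibliography}

\end{document}
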